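# A worst-case analysis of the damped Fischer–Burmeister Newton method for positive definite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations the damped Fischer–Burmeister Newton method needs to halve the residual of an $n$-dimensional linear complementarity problem whose matrix is symmetric with eigenvalues in $[1/\kappa,\kappa]$. We construct problems and starting points that require $\Omega(\min\{n,\kappa^2\})$ iterations for every monotone linesearch and every nonmonotone linesearch of fixed memory. A Goldstein linesearch attains this order when $n\ge\kappa^{1+\delta}$, with $\delta>0$ fixed, and needs $O(\kappa+n\log\log\kappa)$ iterations in every dimension. For eigenvalues in $[1/\kappa,1]$ and unrestricted dimension, the algorithm of De Luca, Facchinei and Kanzow has worst-case count $\Theta(\kappa^2)$, which is no better than the guarantee for steepest descent on its merit function. Up to logarithmic factors, the lower bound $\kappa^2$ persists for badly scaled matrices of condition number at most $\kappa^\delta$.

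*Keywords:* Linear complementarity problem; Semismooth Newton method; Linesearch; Iteration complexity; Lower bound

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x):=Mx+q\ge0,\qquad x^{\rm T}F(x)=0 .$$

For symmetric positive definite $M$ this amounts to minimizing a strictly convex quadratic over the nonnegative orthant.

Fischer's function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [8] turns the problem into the system $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$. De Luca, Facchinei and Kanzow [5] apply a generalized Newton method to this system and damp it by a linesearch on the continuously differentiable function $\Psi=\frac12\|\Phi\|^2$. They prove global and locally quadratic convergence; see also Jiang [11]. They argue, too, that the Newton direction remains a good one far from the solution. For this reason they prefer their scheme to that of Jiang and Qi [12], which falls back on $-\nabla\Psi$ more readily. Finally, they observe that a nonmonotone linesearch helps in practice. We ask how much of this can be turned into a guarantee.

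The closest published lower bounds that we know of concern the reformulation $\min\{x,F(x)\}=0$, for which the undamped Newton method may cycle on P-matrices [2]. Dussault, Frappier and Gilbert [7] show that a class of stepsize rules containing that of Harker and Pang may need $n$ iterations on a symmetric positive definite problem. Papadopoulos and Hintermüller [13] show that, on obstacle problems, the undamped method frees one layer of nodes per iteration. The resulting count grows like the square root of the condition number. In smooth nonconvex minimization, Cartis, Gould and Toint [3] showed that Newton's method can be as slow as steepest descent. Global rates for a different, regularized, semismooth Newton method are proved in [1].

We determine the worst case of the method of [5] on symmetric positive definite problems. If the eigenvalues lie in $[1/\kappa,1]$, halving the residual takes $\Theta(\kappa^2)$ iterations in the worst case over all dimensions and starting points. No monotone linesearch, and no nonmonotone one of fixed memory, improves this order. For comparison, the iteration $x\leftarrow\max\{0,x-F(x)\}$ solves no linear system and contracts the distance to the solution by the factor $1-1/\kappa$.

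We also show that this obstruction needs many variables. With a Goldstein linesearch the count is nearly linear in $\kappa+n$, which supports the view taken in [5] when $n$ is small compared with $\kappa^2$.

Section 2 collects some identities, and Section 3 states the results. The upper bounds are proved in Section 4. Section 5 describes the examples, and Section 6 proves the lower bounds. The last section discusses what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm and $s_+=\max\{s,0\}$. We write $F_i$ and $\phi_i$ for the components of $F$ and $\Phi$ at the current point, and call $(x_i,F_i)$ the *pair* of variable $i$. A superscript $+$ marks a value after one step.

## 2. Background material

### 2.1. Newton directions

Let $r_i=\|(x_i,F_i)\|$. Let $(1-a_i,1-b_i)$ equal $(x_i,F_i)/r_i$ if $r_i>0$, and be any vector of the unit disc otherwise. Then $a_i,b_i\in[0,2]$ and $a_i+b_i>1/2$. We call $d$ a *Newton direction* if, for some such choice and with $w=Md$,

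$$a_id_i+b_iw_i=\phi_i\qquad(i=1,\dots,n).\tag{1}$$

By [5, Lemma 12], every system $Hd=-\Phi(x)$ with $H\in\partial_B\Phi(x)$ has this form. If $M$ is positive definite, then (1) is uniquely solvable, because the homogeneous system implies $d^{\rm T}w\le0$. We recall from [5, Section 3] that $\nabla\Psi=H^{\rm T}\Phi$, so that (1) gives $\nabla\Psi^{\rm T}d=-\|\Phi\|^2$.

Since $-(a_i,b_i)$ is a subgradient of the convex function $\phi$, a Newton direction satisfies

$$\Phi(x+td)=(1-t)\Phi(x)+e,\qquad e=e(t)\ge0.\tag{2}$$

### 2.2. A single component

**Lemma 1.** *Fix an index with $r_i>0$ and omit it from the notation. Put $X=x+\phi$ and $Y=F+\phi$. Then*

$$X=rb,\qquad Y=ra,\qquad r=X+Y-\phi,\qquad 2XY=\phi^2 .$$

*Equation (1) holds if and only if, for some $\theta\in\mathbb R$,*

$$d=-x-\theta X,\qquad w=-F+\theta Y.\tag{3}$$

*In that case*

$$dw+\tfrac12(1+\theta^2)\phi^2=\phi\,(d+w),\tag{4}$$

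$$e=\sqrt{U^2+V^2}-U,\qquad U=(1-t)r+t\theta(Y-X),\quad V=t\theta\phi.\tag{5}$$

*If $0\le t\le\frac14$ and $t|\theta|\le\frac14$, then $U\ge r/3$ and*

$$e\le8t^2\theta^2\min\{X,|\phi|\}.\tag{6}$$

**Proof.** The first identities follow from $X=r-F$ and $Y=r-x$. Since $ax+bF=-\phi$, equation (1) says that $(x+d,F+w)$ is orthogonal to $(Y,X)$, which is (3). Hence $(d-\phi)(w-\phi)=(1-\theta^2)XY$, which is (4).

The new pair is $(1-t)(x,F)+t\theta(-X,Y)$. Its components along and across $(x,F)/r$ are $U$ and $\pm V$, and this gives (5). Finally, $|Y-X|\le\sqrt2\,r$ gives $U\ge r/3$. Thus $e\le V^2/(2U)\le2t^2\theta^2\phi^2/r$, and $\phi^2/r\le\min\{4X,3|\phi|\}$. □

## 3. The algorithm and its complexity

We recall the method of [5], with its stopping tolerance set to zero.

**Global algorithm.** Fix $\rho>0$, $p>2$, $\beta\in(0,1/2)$ and $x^0$. For $k=0,1,\dots$ do the following.

*Step 1.* Compute a Newton direction $d^k$. Replace it by $-\nabla\Psi(x^k)$ unless

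$$\nabla\Psi(x^k)^{\rm T}d^k\le-\rho\|d^k\|^p.\tag{7}$$

*Step 2 (Armijo rule).* Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\beta t\,\nabla\Psi(x^k)^{\rm T}d^k.\tag{8}$$

Our lower bounds allow much more freedom in Step 2.

**Definition 2.** A *Newton sequence with memory $m$* is a sequence $x^{k+1}=x^k+t_kd^k$ in which $d^k$ is a Newton direction, $t_k>0$, and

$$\Psi(x^{k+1})\le\max_{0\le j\le\min\{m,k\}}\Psi(x^{k-j}).\tag{9}$$

The *halving time* $N$ of any sequence is the first $k$ with $\|\Phi(x^k)\|\le\frac12\|\Phi(x^0)\|$.

This covers exact linesearches and the nonmonotone rule of [10] used in [5, Section 7]. The stepsizes may exceed one and may be chosen with full knowledge of the problem.

It also covers the *Goldstein rule* [9]. This rule takes $t_k=1$ if that value satisfies (8), and otherwise any $t_k\in(0,1)$ with

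$$\bigl(1-2(1-\beta)t_k\bigr)\Psi(x^k)\le\Psi(x^{k+1})\le(1-2\beta t_k)\Psi(x^k).\tag{10}$$

Such a stepsize exists by continuity.

For the upper bounds we only assume that $\kappa\ge3$ and

$$\|d\|^2+\|Md\|^2\le2\kappa\,d^{\rm T}Md\qquad\text{for all }d.\tag{11}$$

This holds if $M$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$.

**Theorem 3.** *Assume (11). The following bounds hold for all $q$ and $x^0$, with constants depending only on $\beta$ and, where it appears, on $\delta>0$.*

(a) *A Newton sequence with the Armijo or the Goldstein rule has $N=O(\kappa^2)$. If $\|M\|\le1$, the bound for the Armijo rule remains true when any of the directions are replaced by $-\nabla\Psi(x^k)$.*

(b) *A Newton sequence with the Goldstein rule has $N=O(\kappa+n\log\log\kappa)$. If $n\ge\kappa^{1+\delta}$, it has $N=O(n)$.*

**Theorem 4.** *Let $m\ge0$ be an integer.*

(a) *If $n$ and $\kappa$ are large enough in terms of $m$, there are a symmetric $M\in\mathbb R^{n\times n}$ with eigenvalues in $[1,\kappa]$ and vectors $q,x^0$ such that every Newton sequence with memory $m$ has*

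$$N\ge c\,\frac{\min\{n,\kappa^2\}}{m+1}.$$

*Here $c>0$ is an absolute constant.*

(b) *Let $0<\delta<1$. If $\kappa$ is large enough in terms of $m$ and $\delta$, there are a symmetric $M$ of order at most $\kappa^2$ with eigenvalues in $[\kappa^{1-\delta},\kappa]$ and vectors $q,x^0$ such that every Newton sequence with memory $m$ has*

$$N\ge\frac{c_\delta\,\kappa^2}{(m+1)\log^4\kappa}.$$

*Here $c_\delta>0$ depends only on $\delta$.*

(c) *Both statements also hold for the reciprocal intervals $[1/\kappa,1]$ and $[1/\kappa,\kappa^{\delta-1}]$. For any given $\rho$ and $p$, the data can be chosen so that (7) holds at every iteration.*

Together, the two theorems give the following.

**Corollary 5.** *Consider symmetric matrices, with worst cases taken over $M$, $q$ and $x^0$, and let $\kappa\to\infty$.*

(a) *For eigenvalues in $[1/\kappa,1]$ and unrestricted $n$, the worst-case halving time of the global algorithm is $\Theta(\kappa^2)$.*

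(b) *For eigenvalues in $[1/\kappa,\kappa]$ and $n\ge\kappa^{1+\delta}$, the worst-case halving time of Newton's method with the Goldstein rule is $\Theta(\min\{n,\kappa^2\})$. No stepsize rule satisfying (9) with fixed $m$ has a smaller order.*

These results also measure the effect of scaling. A symmetric positive definite matrix of condition number $K$ can be multiplied by a scalar so that its eigenvalues lie in $[1/K,1]$, or so that they lie in $[K^{-1/2},K^{1/2}]$. For the damped Newton iteration, the worst case over all dimensions is $\Theta(K^2)$ in the first class and $\Theta(K)$ in the second. By Theorem 4(b), no power of $K$ is a valid bound if the scale is left arbitrary.

## 4. Upper bounds

Let $d$ be a Newton direction. If $r_i=0$, then $\phi_i=0$ and $d_iw_i\le0$, and we put $\theta_i=0$. Summing (4) and using (11), we get

$$\frac{\|(d,w)\|^2}{2\kappa}+\frac12\sum_i\theta_i^2\phi_i^2\le\sqrt2\,\|\Phi\|\,\|(d,w)\|.$$

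Therefore

$$\|(d,w)\|^2\le8\kappa^2\|\Phi\|^2,\qquad\sum_i\theta_i^2\phi_i^2\le2\kappa\|\Phi\|^2.\tag{12}$$

Point (a) of Theorem 3 follows from the first inequality by a standard argument. Point (b) rests on the second, which is only linear in $\kappa$.

**Proof of point (a) of Theorem 3.** Let $d$ be any vector and $w=Md$. If $r_i>0$, the error in the linearization of $\Phi_i$ along $td$ lies between $0$ and $t^2\|(d_i,w_i)\|^2/(2r_i)$. Moreover, $\phi$ has Lipschitz constant $1+\sqrt2$, so that $|\phi_i|\le(1+\sqrt2)r_i$. Expanding the square gives

$$\Psi(x+td)\le\Psi(x)+t\nabla\Psi(x)^{\rm T}d+5t^2\|(d,w)\|^2 .$$

For a Newton direction, (12) now shows that the Armijo rule gives $t_k\ge1/(160\kappa^2)$ and the Goldstein rule gives $t_k\ge\beta/(40\kappa^2)$.

If $\|M\|\le1$ and $d=-\nabla\Psi$, the Armijo rule gives $t_k\ge1/40$. Applying (12) to a Newton direction at the same point yields $\|\nabla\Psi\|^2\ge\|\Phi\|^2/(8\kappa^2)$.

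In every case (8) reduces $\Psi$ by a factor $1-\Omega(\kappa^{-2})$. □

**Proof of point (b) of Theorem 3.** By positive homogeneity we may assume that $\|\Phi(x^0)\|=1$. For $k<N$ we have $\frac12<\|\Phi(x^k)\|\le1$, and (8) gives $\sum_{k<N}t_k=O(1)$. Put $s_k=256\kappa t_k/\beta$. By the previous proof, $s_k\ge1/\kappa$.

Consider a step with $s_k\le1$. Write $t=t_k$, and let $B$ be the set of indices with $r_i=0$ or $t|\theta_i|>1/4$. By (12),

$$\sum_{i\in B}\phi_i^2\le32\kappa t^2\|\Phi\|^2.\tag{13}$$

For $i\notin B$, (2) and (6) give $(\phi_i^+)^2\le(1-t)^2\phi_i^2+20t^2\theta_i^2\phi_i^2$. These indices therefore contribute at most $(1-2t+41\kappa t^2)\|\Phi\|^2$ to $\|\Phi^+\|^2$. By (2), the negative part of a component cannot grow. Hence (10) and (13) imply

$$\sum_{i\in B}(\phi_i^+)_+^2\ge(2\beta t-73\kappa t^2)\|\Phi\|^2\ge\beta t/4.\tag{14}$$

Fix $\lambda\in(0,1]$, put $h=\beta^2\lambda/(1024\kappa)$, and consider

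$$\Theta=\sum_{i=1}^n\min\{(\phi_i)_+^2/h,\,1\}\in[0,n].$$

By (2), a step of length $t$ lowers each term by at most $2t$. If $\lambda\le s_k\le\sqrt\lambda$, then $64\kappa t^2\le h\le\beta t/4$. By (13) and (14), the terms in $B$ then sum to at most $1/2$ before the step and to at least $1$ after it. Since $\sum_{k<N} t_k=O(1)$, only $O(n)$ steps have $s_k\in[\lambda,\sqrt\lambda]$.

Let $\bar s=\min\{1/2,\kappa/n\}$. There are $O(\kappa/\bar s)=O(\kappa+n)$ steps with $s_k>\bar s$. The interval $[1/\kappa,\bar s]$ is covered by $O(1+\log\log\kappa)$ intervals of the form $[\bar s^{\,2^{j+1}},\bar s^{\,2^j}]$. If $n\ge\kappa^{1+\delta}$, then $\bar s\le\kappa^{-\delta}$, and the number of intervals needed is bounded in terms of $\delta$. □

## 5. The examples

We build the matrices from electrical networks, an interpretation of quadratic programs that goes back to Dennis [6]. The aim is to have, at every iteration, a constraint that is nearly tight and that the Newton direction approaches at a speed close to the order $\kappa$. A tree of switches will direct a large current to one such constraint after another.

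### 5.1. Networks

Take a connected directed graph with a distinguished node, the *ground*. Each edge $e$ has a conductance $0<g_e\le L$. It may carry a *release* variable $x_e$ and a *stop* variable $x_{\bar e}$; terms belonging to absent variables are read as zero. Define the symmetric matrix $A$ by

$$x^{\rm T}Ax=\min_\pi\sum_eg_e\bigl(\pi_{{\rm tail}(e)}-\pi_{{\rm head}(e)}+x_e-x_{\bar e}\bigr)^2,$$

where the potentials $\pi$ vanish at the ground. Taking $\pi=0$ shows that $0\preceq A\preceq2LI$. We set $M=\mu I+A$ with $\mu\ge1$.

For a Newton direction $d$, let $\pi$ be the minimizing potentials for $d$, and define the currents

$$\zeta_e=g_e\bigl(\pi_{{\rm tail}(e)}-\pi_{{\rm head}(e)}+d_e-d_{\bar e}\bigr).\tag{15}$$

They are conserved at every node, and $(Ad)_e=\zeta_e$, $(Ad)_{\bar e}=-\zeta_e$. Put $z_i=F_i-\mu x_i$. A step of length $t$ adds $t\zeta_e$ to $z_e$ and subtracts it from $z_{\bar e}$.

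Equation (1) can be written as

$$d_i=\nu_i-\alpha_i(Ad)_i,\qquad\alpha_i=\frac{b_i}{a_i+\mu b_i},\quad\nu_i=\frac{\phi_i}{a_i+\mu b_i}.$$

Substitution in (15) gives Ohm's law,

$$R_e\zeta_e=\pi_{{\rm tail}(e)}-\pi_{{\rm head}(e)}+\nu_e-\nu_{\bar e},\qquad R_e=1/g_e+\alpha_e+\alpha_{\bar e}.\tag{16}$$

We call $\nu_e-\nu_{\bar e}$ the *source* of the edge.

A stop is *idle* if its pair is $(0,z)$ with $z>0$. Then $\alpha=\nu=d=0$, so it stays idle as long as $z$ stays positive. Similarly, a pair $(x,0)$ with $x>0$ has $\phi=w=0$.

**Lemma 6.** *For a variable with $\phi\ge0$ we have $0\le\alpha\le1/\mu$ and $0\le\nu\le2\phi$. Moreover:*

(a) *if $z<0$, then $\alpha\ge1/(2\mu)$;*

(b) *if $z\ge0$, then $-\phi\le x\le0$;*

(c) *if $z>0$ and $z\ge2\mu\phi$, then $Y\ge z/2$ and $\alpha\le2\phi^2/z^2$.*

**Proof.** The first bounds follow from $a,b\ge0$ and $a+b>1/2$. The condition $\phi\ge0$ means that $\min\{x,F\}\le0$. So $F<\mu x$ implies $F<x$ and $a<b$, which gives (a). Likewise $F\ge\mu x$ implies $x\le0$, while $x+\phi=r-F\ge0$; this is (b). In (c) we have $Y\ge F\ge z-\mu\phi$ and $\alpha\le X/Y=\phi^2/(2Y^2)$. □

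### 5.2. The data

We use two families of examples, one for each of points (a) and (b) of Theorem 4. Each has a depth $D$, a constant $\varepsilon>0$ that is small in terms of $D$, and a large parameter $L$.

From now on, constants in $O(\cdot)$ depend only on $D$. The notation $o(\cdot)$ refers to $L\to\infty$ with $\varepsilon,m,\delta$ fixed, and $L$ is taken large in terms of these three numbers.

Put

$$\Gamma_i=\varepsilon^iL,\qquad W_0=\varepsilon^2,\qquad\sigma=\frac{m+1}{\varepsilon\gamma^2},$$

where the remaining parameters are as follows.

| Family | $D$ | $\mu$ | $\gamma$ | $W$ |
|---|---|---|---|---|
| I | $1$ | $1$ | $\varepsilon^4L$ | $1/L$ |
| II | $\lceil5/\delta\rceil$ | $(3L)^{1-\delta}$ | $L/\log^2L$ | $\sigma\log^{3/2}L$ |

Let $W_0,W_1,\dots,W_D=W$ be a geometric progression, and put $W_{D+1}=W$. For $1\le i\le D$, both families satisfy

$$\mu=o(L),\qquad\sigma\log L=o(W),\qquad W_i=o(W_{i-1}),\qquad\mu W_{i-1}\le\varepsilon\Gamma_iW_{i+1}.\tag{17}$$

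The last relation is an equality in Family I. In Family II it follows from $W_{i-1}/W_{i+1}\le L^{4\delta/5}$.

The nodes other than the ground form a rooted tree with levels $0,\dots,D$. A node of level $i-1$ has children numbered $j=1,\dots,\lceil4W_{i-1}/W_i\rceil$. The root is called *initial*. Every initial node of level less than $D$ has one further child, numbered $0$, which is initial too.

We now list the edges and the starting pairs of their variables. These pairs determine $x^0$ and $q$.

* The *driver* goes from the ground to the root and has conductance $L$. It has only a release variable, which starts with $F=4L$ and $\phi=1$.
* Each node $v$ of level $i\ge1$ and number $j$ is entered from its parent by a *gate* of conductance $L$. Its release variable starts at $(jW_i,0)$ if $j\ge1$, and at $(0,1)$ if $j=0$. Its stop starts at $(0,3\Gamma_iW_i)$. We use the subscript $v$ for this gate and for its release variable.
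* Each node of level $i\ge1$ is joined to the ground by an edge of conductance $\Gamma_i$ without variables.
* Each node of level $D$ is also joined to the ground by *cells*, numbered $j=1,\dots,\lceil4W/\sigma\rceil$. Cell $j$ has the parameter $s_j=s_*+j\sigma$ if the node is initial, and $s_j=3W/4+j\sigma$ otherwise.

In Family II we put $s_*=0$. Cell $j$ has conductance $\gamma$ and only a stop, which starts at $(0,\gamma s_j)$.

In Family I a cell has conductance $L$ and both variables. Put

$$\phi_*=\sigma\sqrt{2L},\qquad X_*=\sigma/\varepsilon^2,\qquad Y_*=\varepsilon^2L\sigma .$$

Then $2X_*Y_*=\phi_*^2$ and $Y_*/X_*=\gamma$, while $\phi_*$, $X_*$ and $Y_*/L$ are $o(W)$. For the release variable we have $z=Y-X$, and we define

$$\omega=x-z/L=X-\phi-(Y-X)/L.\tag{18}$$

For fixed $\phi>0$, this is an increasing bijection from $X\in(0,\infty)$ to $\omega\in\mathbb R$. Let $s_*=o(W)$ be the value of $\omega$ at which $\phi=\phi_*$ and $z=Y_*$. The release variable of cell $j$ starts with $\phi=\phi_*$ and $\omega=s_j$. The stop starts at $(0,Y_*-z)$, and is therefore idle until $z$ reaches $Y_*$.

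In both families the number of variables is $O(W_0/\sigma)$, which is at most $L^2$. Furthermore, $\Phi(x^0)\ge0$ and $\|\Phi(x^0)\|^2=1+o(1)$.

Equations (16) can be eliminated from the bottom of the tree upwards. The current of each gate or cell takes the form

$$\zeta_e=\Lambda_e(\pi_{{\rm tail}(e)}+E_e).\tag{19}$$

For a cell, $\Lambda_e=1/R_e$ and $E_e$ is its source. Let $G_v$ be the sum of the $\Lambda_e$ over the gates or cells leaving $v$, and let $\bar E_v$ be the mean of their $E_e$ with these weights. For a node of level $i\ge1$, conservation of current gives

$$\zeta_v=\Gamma_i\pi_v+G_v(\pi_v+\bar E_v),\qquad\frac1{\Lambda_v}=R_v+\frac1{\Gamma_i+G_v}.\tag{20}$$

The number $E_v$ is the source of the gate plus $G_v\bar E_v/(\Gamma_i+G_v)$. In particular, every $|E_e|$ and $|\bar E_v|$ is at most $D+1$ times the largest absolute source of a gate or cell.

### 5.3. The cells

The next lemma shows that the cells of Family I stay evenly spaced under any sequence of short steps. This is what avoids a logarithmic loss in Theorem 4(a).

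Fix numbers

$$0<t_l\le2\sigma,\qquad\sum_lt_l\le\varepsilon^2,\qquad\frac1{4\varepsilon L}\le\pi_l\le2.\tag{21}$$

For $s\in[s_*,5W]$, start a pair with $\phi=\phi_*$ and $\omega=s$. Update it with the stepsizes $t_l$, using (1) and $\zeta=w-d=L(\pi_l+d)$. This is the evolution of a release variable whose stop is idle, and it satisfies $\omega^+=\omega-t_l\pi_l$.

Let $I_k$ be the set of those $s$ for which $z<Y_*$ at all iterations before $k$. A prime denotes differentiation with respect to $s$.

**Lemma 7.** *The set $I_k$ is empty or an interval containing $5W$. On it, at iteration $k$,*

$$\phi=(1+O(\varepsilon^2))\phi_*,\quad X\ge\frac{X_*}2,\quad X'=1+O(\varepsilon^2),\quad z'=-(1+O(\varepsilon^2))\Bigl(1+\frac YX\Bigr).$$

*If also $z<Y_*$ and $\frac12\le\pi_k\le2$, then $\zeta=(1+O(\varepsilon))\,\pi_k\,(1+Y/X)$.*

**Proof.** We use induction, carrying the weaker bounds $0.9\phi_*\le\phi\le2\phi_*$, $X\ge X_*/2$ and $|\phi'|\le1$. These hold at the start, and all constants below depend only on them. The update is smooth in $s$, because the pair is nonzero.

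The weaker bounds give $Y/(LX)=O(\varepsilon^4)$ and $\phi/(LX)=o(1)$. Differentiating $2XY=\phi^2$ and (18), with $\omega'=1$, we obtain

$$X'=1+O(\varepsilon^4+|\phi'|),\qquad z'=-\Bigl(1+\frac YX\Bigr)X'+\frac{\phi\phi'}X.\tag{22}$$

Note that $\phi\le X+Y$.

Consider a step from a point with $z<Y_*$. Since $X_*=o(Y_*)$, we have $X\ge0.8X_*$. By (18), $|\omega|\le5W$ and $X\le6W$, and both are $O(\varepsilon\pi_l)$ by (21). Substituting (3) in $w-d=L(\pi_l+d)$ gives

$$\theta=\frac{\pi_l-\omega}{X+(X+Y)/L}=(1+O(\varepsilon))\frac{\pi_l}X\ge1.\tag{23}$$

Put $\eta=t_l\theta$, so that $\eta=O(\sigma/X)=O(\varepsilon^2)$. We have $X^+=(1-t_l-\eta)X+e$, and (6) gives

$$(1-2\eta)X\le X^+\le(1-\eta/2)X .$$

Thus $X^+\ge X_*/2$ and $\eta^2=O(\sigma)(1/X^+-1/X)$. Summing over the steps, we get

$$\sum\eta^2=O(\sigma/X_*)=O(\varepsilon^2).\tag{24}$$

Since $\phi^+/\phi=1-t_l+O(\eta^2)$, the estimate for $\phi$ follows.

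By (22), the derivatives of $X,Y,\phi,r$ are $O((X+Y)/X)$. The denominator in (23) has derivative $O(1)$, so $\theta'=O(\theta/X)$. For the quantities in (5) this yields

$$U\ge\frac{X+Y}{12},\qquad U'=O\Bigl(\frac{X+Y}X\Bigr),\qquad V=\eta\phi,\qquad V'=O\Bigl(\eta\,\frac{X+\phi}X\Bigr).$$

Differentiating (5) gives $(e+U)e'=VV'-eU'$. Using $\phi^2=2XY$ and $e\le8\eta^2X$, we find $e'=O(\eta^2)$. Since $(\phi^+)'=(1-t_l)\phi'+e'$, (24) shows that $\phi'=O(\varepsilon^2)$ after the step.

This restores the weaker bounds, and (22) gives the stated derivatives. In particular $z$ decreases in $s$, so the next set is again empty or an interval containing $5W$. The last assertion follows from (23), $X=o(1)$ and $\zeta=\theta(X+Y)-z$. □

For any node $v$, write $P_v=\sum_{l<k}t_l\pi_v^l$, where $k$ is the current iteration.

**Lemma 8.** *Let $v$ have level $D$. Suppose that in the iterations $l<k$ the stepsizes satisfy (21), the potential of $v$ is positive, and all its cells carry positive current. In Family I suppose that the potential also satisfies (21). If $P_v\le3.5W$, then the following hold at iteration $k$.*

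(a) *$G_v=O(\varepsilon\Gamma_D)$.*

(b) *If $v$ is not initial and $P_v<W/2$, the sources of its cells lie in $[0,4\phi_*]$ in Family I and vanish in Family II.*

(c) *If $v$ is initial or $P_v\ge W$, and if $0.95\le\pi_v\le2$, then some cell $e$ has an idle stop with $z_{\bar e}\le1.1\gamma\sigma$ and has current $\zeta_e\ge0.9\gamma$.*

**Proof.** In Family II we have $G_v=O(\gamma W/\sigma)=o(L)$. The stop of cell $j$ is idle while $P_v<s_j$, with $z_{\bar e}=\gamma(s_j-P_v)$ and $\zeta_e=\gamma\pi_v$. This gives (b), and (c) holds for the first $j$ with $s_j>P_v$.

Consider Family I. A cell with $s_j\notin I_k$ has $z_{\bar e}<0$, so $\Lambda_e\le2$ by Lemma 6(a). For the other cells,

$$\Lambda_e\le1/\alpha_e=1+\phi^2/(2X^2).$$

By Lemma 7, their values of $X$ are at least $X_*/2$ and at least $\sigma/2$ apart. Hence

$$G_v=O\bigl(W/\sigma+\phi_*^2/(\sigma X_*)\bigr)=O(\varepsilon^2L),$$

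which is (a).

By Lemma 6(b), $\omega>0$ implies $z<0$. So the stop of a cell with $s_j>P_v$ has always been idle. This proves (b), and it shows that the last stop is idle under the hypotheses of (c).

In (c), let $j$ be the first cell whose stop is idle. That cell has $\omega\ge-\phi-Y_*/L=-o(W)$, so $j\ge2$ unless $v$ is initial. Let $l\le k$ be the first iteration at which the pair with parameter $s_j-\sigma$ has $z\ge Y_*$; if $j=1$, then $l=0$. The interval $[s_j-\sigma,s_j]$ lies in $I_l$.

On the part of this interval where $z\le Y_*$, the relations $2XY=\phi^2$ and $Y\le Y_*+X$ give $Y/X\le(1+O(\varepsilon^2))\gamma$. By Lemma 7, cell $j$ therefore satisfies

$$Y_*-z\le(1+O(\varepsilon^2))\gamma\sigma$$

at iteration $l$, and hence also at iteration $k$. Since $\gamma\sigma=\varepsilon^2Y_*$, we obtain $Y\ge(1-2\varepsilon^2)Y_*$ and $Y/X=2Y^2/\phi^2\ge(1-O(\varepsilon^2))\gamma$. The last assertion of Lemma 7 completes the proof. □

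## 6. Lower bounds

Fix a Newton sequence with memory $m$ for one of the examples. Let $Q_v=\sum_{l<k}t_l\zeta_v^l$ be the charge that has passed through the gate of $v$. We use three terms.

* A node is *live* at iteration $k$ if the stops of all gates between it and the root have been idle at iterations $0,\dots,k$. Every node counts as live at iteration $-1$.
* A live node of level $i$ is *awake* if it is initial or $P_v\ge W_{i+1}/2$. The root is always awake.
* A node other than the root is *waiting* if $z_v<0$.

**Proposition 9.** *At every iteration $k\le\varepsilon^2/(2\sigma)$ the following hold.*

(a) *The driver, and every gate or cell leaving a live node, carries positive current.*

(b) *A live node of level $i\ge1$ has $0<\pi_v\le1+O(\varepsilon)$ and $\zeta_v=(1+O(\varepsilon))\Gamma_i\pi_v$. In Family I it also has $\pi_v\ge1/(4\varepsilon L)$.*

(c) *An awake node has potential $1+O(\varepsilon)$. Each of its live children has $\zeta_v\ge\mu/3$ and $|d_v|\le2$.*

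(d) *$t_k\le2\sigma$.*

**Proof.** Assume the assertions for all iterations before $k$. Then $\sum_{l<k}t_l\le\varepsilon^2$.

*Step 1: the sources.* By (2) and (9),

$$\Phi(x^k)\ge(1-\varepsilon^2)\Phi(x^0)\ge0,\qquad\|\Phi(x^k)\|^2\le1+o(1).\tag{25}$$

So the driver has $\phi=1+O(\varepsilon^2)$, and every other variable has $0\le\phi\le2\varepsilon$. The sources of gates and cells, and all the numbers $E_e$ and $\bar E_v$, are therefore $O(\varepsilon)$.

By (a) the driver has $z\ge4L$. Lemma 6(c) gives $Y\ge2L$, whence $X\le1/L$. Its resistance is thus at most $2/L$, and its source is $\phi r/(Y+\mu X)=1+O(\varepsilon^2)$.

*Step 2: the gates.* Let $v$ be live at iteration $k-1$, with level $i\ge1$, number $j$ and parent $u$. Its stop was idle in all the steps taken so far. Summing (b) and (15) over those steps gives

$$Q_v=(1+O(\varepsilon))\Gamma_iP_v,\qquad P_u-P_v=jW_i-x_v+Q_v/L.\tag{26}$$

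Also $Q_v\le\Gamma_i(3W_i+O(\sigma))$. Hence $P_v\le3.5W_i$ and $Q_v/L=O(\varepsilon W_i)$.

If $v$ is waiting, its pair is still $(x_v,0)$ with $x_v>0$. By (17),

$$Q_v\le\mu jW_i\le5\varepsilon\Gamma_iW_{i+1},\qquad P_v\le6\varepsilon W_{i+1}.\tag{27}$$

In particular its stop is idle, and $v$ is not awake.

If $v$ is not waiting, then $x_v\le0$, and (26) gives

$$P_u\ge jW_i.\tag{28}$$

We claim that

$$\phi_v=O(\sigma\log L).\tag{29}$$

For $j=0$ the residual stays zero, so let $j\ge1$. We need only consider the steps after which $v$ is not waiting. By (28) and $\sigma=o(W_i)$, the parent was awake at each of them. So (c) gives $|d|\le2$ and $\zeta\ge\mu/3$, where we omit the subscript $v$.

Put $y=F-x$. Its increment in such a step is $\Delta y=t(w-d)$, and

$$w-d=\zeta+(\mu-1)(\nu-\alpha\zeta)\ge\zeta/\mu\ge1/3 .$$

The function $\phi$ is Lipschitz and nonincreasing in its second argument, so $\phi^+\le\phi+O(t)$.

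A better estimate holds if $\Delta y\le|y|/8$. Then (3) gives $t|\theta|\le t+\Delta y/|y|\le1/4$ and $|\theta|X=|d+x|\le3$, so that (6) applies. In all cases, therefore,

$$\phi^+-\phi\le O(t)\bigl(t+\min\{1,\Delta y/|y|\}\bigr),$$

where the minimum is read as $1$ if $y=0$.

The steps that start with $|y|\le\sigma$ have total length $O(\sigma)$, because $\Delta y\ge t/3$. The others start in one of $O(\log L)$ dyadic intervals, since $y$ increases within $[-1,L]$. Each interval contributes at most $2$ to the sum of the minima. Since $t\le2\sigma$ and $\sum t^2\le2\sigma$, this proves (29).

Combining (17), (26)–(29) and Lemma 6(b), we obtain, whether or not $v$ is waiting,

$$P_v=(P_u-jW_i)_++O(\varepsilon W_i).\tag{30}$$

The conclusions of this step also hold at every earlier iteration.

*Step 3: the conductances.* We show that every node of level $i$ that was live at iteration $k-1$ has

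$$G_v=O(\varepsilon\Gamma_i).\tag{31}$$

For $i=D$ this is Lemma 8(a). Assume it for level $i$, and consider such a node $u$ of level $i-1$.

A child that was not live at iteration $k-1$ now has a stop with $z<0$, by (a). Such children, and the waiting ones, have $\Lambda_v\le2\mu$ by Lemma 6(a). By (17) they contribute $O(\mu W_{i-1}/W_i)=O(\varepsilon\Gamma_i)$ to $G_u$.

Every other child has $0\le P_u-jW_i\le4W_i$, by (28) and (30). There are at most five of these, and each has $\Lambda_v\le\Gamma_i+G_v\le2\Gamma_i$. Thus $G_u=O(\Gamma_i)=O(\varepsilon\Gamma_{i-1})$.

Once $\varepsilon$ is small, the constants in Step 1 and in (31) do not depend on those in (b) and (c). The next step derives the constants in (b) and (c) from them, so the constants do not grow with $k$.

*Step 4: the potentials.* At the root, (16), (19), (31) and Step 1 give $\pi=1+O(\varepsilon)$ and a positive current in the driver.

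Let $v$ be awake, of level $i\ge1$. If $v$ is initial, then $\alpha_v=0$ and its parent is awake. Otherwise (17) and (26) give

$$z_v=Q_v-\mu jW_i\ge\Gamma_iW_{i+1}/4 .$$

Then (28) shows that the parent is awake, while (17), (29) and Lemma 6(c) give $\alpha_v\le1/L$. In both cases $R_v\le2/L$.

Working downwards from the root, we get $\zeta_v=O(\Gamma_i)$ from (19), and then $\pi_v=1+O(\varepsilon)$ from (16). Equations (20) and (31) give (b) for $v$. By (19), all gates and cells leaving an awake node carry positive current.

A live child of an awake node has $R_v\le1/L+1/\mu$, so $\Lambda_v\ge\mu/2$ and $\zeta_v\ge\mu/3$. Since $\alpha_v\Lambda_v\le1$, it also has $|d_v|=|\nu_v-\alpha_v\zeta_v|\le2$. This proves (c).

Now let $v$ be live but not awake. All its children are waiting: otherwise (28), applied at the first iteration at which one of them stopped waiting, would make $v$ awake. By (27) these children are live and not awake. Repeating the argument, we see that all gates below $v$ have zero source and that Lemma 8(b) applies to all cells below $v$.

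In Family II there is thus no source below $v$. Working downwards, we get $\zeta_v>0$ and $\pi_v=\zeta_v/(\Gamma_i+G_v)$.

In Family I the parent of $v$ is the root, so $\zeta_v\ge1/3$, whereas $G_v\bar E_v=O(L\phi_*)=o(1)$. Hence $\pi_v=(1+O(\varepsilon))\zeta_v/\Gamma_1\ge1/(4\varepsilon L)$.

In both families the bound $\Lambda_v\le\Gamma_i+G_v$ gives $\pi_v\le1+O(\varepsilon)$. The currents leaving $v$ are positive, because the sources below it are nonnegative. This proves (a) and (b).

*Step 5: the stepsize.* Call a live node of level $i$ *ready* if it is initial or $P_v\ge W_i$. The root is ready. We show that a ready node $u$ of level $i-1<D$ has a ready child.

We have $P_u\le3.5W_{i-1}$; for the root this follows from (c). If $P_u<2.5W_i$, then $u$ is initial, and we take child $0$. Otherwise we take the child $j\ge1$ with

$$1.5W_i\le P_u-jW_i<2.5W_i .$$

The chosen child is live. Indeed, at the first iteration at which its stop was not idle we would have $Q_v\ge3\Gamma_iW_i$, contradicting (26) and (30). By (30) it is also ready.

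So there is a ready node of level $D$. It is awake, and Lemma 8(c) applies to it. For $t\ge2\sigma$, the stop given by that lemma has, at $x^k+td^k$, a pair $(0,F)$ with

$$F\le1.1\gamma\sigma-0.9\gamma t\le-\gamma t/4 .$$

Its residual, which is zero at $x^k$, is then at least $\gamma t/2$. For $t>1$ this already violates (9).

Let $2\sigma\le t\le1$, and let $\mathcal W\le2$ be twice the right-hand side of (9). By (2) and (d), $\|\Phi(x^k)\|^2\ge(1-4m\sigma)\mathcal W$. Using (2) for the other components, we find

$$\|\Phi(x^k+td^k)\|^2\ge(1-2t)\|\Phi(x^k)\|^2+\frac{\gamma^2\sigma t}2\ge\mathcal W+(m+1)\,t\Bigl(\frac1{2\varepsilon}-4\Bigr)>\mathcal W .$$

This again violates (9), and (d) follows. □

**Proof of points (a) and (b) of Theorem 4.** By Proposition 9 and (25),

$$N>\frac{\varepsilon^2}{2\sigma}=\frac{\varepsilon^3\gamma^2}{2(m+1)} .$$

For (a), take Family I with $L=\min\{\kappa/3,\sqrt n\}$. The eigenvalues lie in $[1,1+2L]\subseteq[1,\kappa]$, and there are at most $n$ variables. To reach dimension $n$, add uncoupled variables with diagonal entry $1$ and starting pair $(0,1)$; these never move.

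For (b), take Family II with $L=\kappa/3$. The eigenvalues then lie in $[\mu,\mu+2L]\subseteq[\kappa^{1-\delta},\kappa]$. □

**Proof of point (c) of Theorem 4.** The function $\phi$ is symmetric in its arguments. Hence $x\mapsto F(x)$ maps the Newton sequences for $(M,q)$ bijectively to those for $(M^{-1},-M^{-1}q)$ and preserves $\Phi$. This gives the reciprocal intervals.

Multiplying $q$ and $x^0$ by a positive number multiplies the iterates, directions and residuals by that number. We may therefore assume that $\rho(\sqrt8\,\kappa)^p\|\Phi(x^0)\|^{p-2}\le1$. Then (9) and (12) give $\rho\|d^k\|^p\le\|\Phi(x^k)\|^2$ for every $k$, which is (7). □

## 7. Concluding remarks

On strictly convex quadratic programs over the orthant, the worst case of the damped Fischer–Burmeister Newton method is governed by $\kappa=\max\{\|M\|,\|M^{-1}\|\}$ and by the dimension. In unrestricted dimension, the Armijo rule of [5] already has the best order among linesearches of fixed memory. The Goldstein rule has the best order whenever $n\ge\kappa^{1+\delta}$, and is within a factor $\log\log\kappa$ of it whenever $n\ge\kappa$.

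Several questions remain open. The lower bounds concern one halving of the residual from a specially chosen starting point, and we have not shown that the same cost can recur over many successive halvings. They do not cover methods that abandon (9), such as the undamped iteration. Finally, we have not determined the exact order for $n<\kappa$, nor whether Theorem 3(b) holds for the Armijo rule.
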